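# A SHORT PROOF THAT BFGS WITH AN EXACT LINE SEARCH SPIRALS ON THE PLANAR EUCLIDEAN NORM

Claude

*Autonomous unpublished manuscript*

**Abstract.** Lewis and Overton determined the limiting behavior of the iterates, steplengths and inverse Hessian approximations in every nonterminating run of BFGS, with an exact line search, on the Euclidean norm in two variables. We give a short, self-contained proof of their whole theorem, restoring a scale factor omitted from one of its formulas. The proof solves the iteration exactly. The turning angle satisfies an affine recurrence, the product defining the length of the iterate telescopes, and, after two steps, the quadratic form of the inverse Hessian approximation in the basis of two successive gradients is diagonal, with entries that are averages of successive function values.

**Key words.** BFGS, quasi-Newton, nonsmooth, exact line search, secant condition, Q-linear convergence

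**AMS subject classifications.** 90C30, 65K05

## 1. Introduction.

The classical theory of quasi-Newton methods with an exact line search, including Powell's convergence theorem [Pow71] and Dixon's equivalence theorem [Dix72], concerns smooth functions. Lewis and Overton [LO08, Theorem 4.3] analyzed a function that is not smooth at its minimizer, the Euclidean norm on $\mathbf R^2$. Unless BFGS (the Broyden-Fletcher-Goldfarb-Shanno method) lands on the origin, its iterates spiral in: asymptotically each step halves the norm and turns through $\pi/3$, the steplength tends to $1/4$, and the inverse Hessian approximations, suitably scaled and rotated, converge to an explicit matrix.

Their proof runs through five convergence arguments. A contraction mapping gives the rate, an alternating series of logarithms gives the size of the iterates, a lemma on perturbed linear recurrences controls the matrices, a limit of complex products fixes the orientation, and a Cauchy estimate on every sixth iterate gives the limiting direction.

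The closest work to ours is the same authors' later paper [LO13]. It derives the rate and the eventual rotation more briefly, from the secant condition and a contraction argument, but relies on [LO08] for the steplengths and matrices. The idea that the secant condition alone determines the iterates in this example is theirs, and we start from it. The underlying fact, that in two variables conjugacy fixes the search direction, was used for smooth functions by Powell [Pow00]. For Armijo-Wolfe line searches in any dimension, convergence has since been proved for the Euclidean norm by Guo and Lewis [GL17] and for all norms by Xie [Xie26], but those theorems do not describe the spiral.

Here we prove the entire theorem of [LO08] and replace all five convergence arguments by three exact formulas, (3.3), (3.5) and (3.6) below. The main saving comes from the last. Each gradient, from the third on, is the normalized difference of the preceding two. The secant condition therefore determines the quadratic form of the inverse Hessian approximation along the *next* gradient, and this is exactly the value that the next BFGS update preserves. We can thus write the matrices down without solving any recurrence for them.

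Section 2 recalls the algorithm and derives the three standard identities that we use. Section 3 states and proves the theorem, and Section 4 comments on the proof. No result from the literature is assumed.

## 2. The Algorithm.

Fix a nonzero point $x_0\in\mathbf R^2$ and a symmetric positive definite matrix $H_0$. Write $\beta_k=\|x_k\|$ for the function value at $x_k$ and $u_k=x_k/\beta_k$ for the gradient. Iteration $k=0,1,\ldots$ sets

$$p_k=-H_ku_k,\qquad x_{k+1}=x_k+\alpha_kp_k,$$

where $\alpha_k\ge0$ minimizes $\|x_k+\alpha p_k\|$. If $x_{k+1}=0$, the method *terminates*. Otherwise it computes

$$y_k=u_{k+1}-u_k,\qquad V_k=I-\frac{p_ky_k^T}{p_k^Ty_k},\qquad H_{k+1}=V_kH_kV_k^T+\alpha_k\frac{p_kp_k^T}{p_k^Ty_k}.$$

Suppose $H_k$ is positive definite and $x_{k+1}\ne0$. Then $p_k^Tu_k<0$, so the line search gives $\alpha_k>0$ and $p_k^Tu_{k+1}=0$, whence $p_k^Ty_k>0$. If a vector $v$ is not orthogonal to $p_k$, the last term of the update makes $v^TH_{k+1}v$ positive. If $v$ is orthogonal to $p_k$, then $V_k^Tv=v$, so $v^TH_{k+1}v=v^TH_kv$. Thus $H_{k+1}$ is again positive definite, and the method is well defined. These remarks, together with $V_k^Ty_k=0$, give

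$$u_k^TH_ku_{k+1}=0, \tag{2.1}$$

$$H_{k+1}y_k=\alpha_kp_k=x_{k+1}-x_k, \tag{2.2}$$

$$u_{k+1}^TH_{k+1}u_{k+1}=u_{k+1}^TH_ku_{k+1}. \tag{2.3}$$

Equation (2.2) is the secant condition. The proof makes no further use of the update formula.

## 3. The Spiral on the Euclidean Norm.

The theorem involves the normalized variables of [LO08, Algorithm 4.2], namely

$$W_k=\frac{H_k}{\beta_k},\qquad r_k=\frac{p_k}{\beta_k}=-W_ku_k,\qquad q_k=\frac{p_k}{\|p_k\|},\qquad \sigma_k=q_k^Tu_k,\qquad \gamma_k=\frac{\beta_{k+1}}{\beta_k},$$

and the matrices

$$R=\frac12\begin{bmatrix}1&\sqrt3\\-\sqrt3&1\end{bmatrix},\qquad S=\begin{bmatrix}0&1\\-1&0\end{bmatrix},\qquad M=\begin{bmatrix}3&-\sqrt3\\-\sqrt3&3\end{bmatrix}.$$

Here $R$ and $S$ are the clockwise rotations through $\pi/3$ and $\pi/2$, and $M$ has eigenvalues $3\pm\sqrt3$.

**THEOREM 3.1 (Lewis and Overton).** *In any nonterminating run of BFGS with exact line search on the Euclidean norm in $\mathbf R^2$, there is a constant $\tau>0$ such that, as $k\to\infty$,*

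$$\|x_k\|\sim\frac{\tau}{2^k},\qquad \gamma_k\to\frac12,\qquad \sigma_k\to-\frac{\sqrt3}2,\qquad \|r_k\|\to2\sqrt3,\qquad \alpha_k\to\frac14.$$

*In particular, $x_k\to0$ with Q-linear rate $\frac12$. The eigenvalues of $W_k$ tend to $3\pm\sqrt3$, so*

$$\operatorname{spectrum}(H_k)\sim\frac{\tau}{2^k}\{3+\sqrt3,\ 3-\sqrt3\}.$$

*The angle between successive iterates tends to $\pi/3$, and for some unit vector $u$ exactly one of the following holds.*

(i) *Every step turns the iterate clockwise about the origin, and*

$$q_k=Su_{k+1},\qquad R^{-k}u_k\to u,\qquad R^{-k}W_kR^k\to[u\ \ Su]\,M\,[u\ \ Su]^T.$$

(ii) *Every step turns the iterate counterclockwise about the origin, and*

$$q_k=S^{-1}u_{k+1},\qquad R^ku_k\to u,\qquad R^kW_kR^{-k}\to[u\ \ S^{-1}u]\,M\,[u\ \ S^{-1}u]^T.$$

This differs from the statement in [LO08] in two ways. The orientation, asserted there to be eventually constant, is constant from the start. Also, the formula for the spectrum of $H_k$ is printed there without $\tau$. That factor is needed, because multiplying $x_0$ and $H_0$ by $c>0$ multiplies every $x_k$ and $H_k$ by $c$.

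**Proof** The triangle with vertices $0$, $x_k$, $x_{k+1}$ has a right angle at $x_{k+1}$ and two nonzero legs. Its angle $\theta_k$ at the origin therefore lies in $(0,\pi/2)$, and

$$\gamma_k=\cos\theta_k,\qquad \sigma_k=-\sin\theta_k,\qquad \alpha_k\|r_k\|=\frac{\|x_{k+1}-x_k\|}{\beta_k}=\sin\theta_k. \tag{3.1}$$

To treat both orientations together, let $J=S$ if the first step turns clockwise and $J=S^{-1}$ otherwise. Then $G(t)=(\cos t)I+(\sin t)J$ is the rotation through $t$ in the sense of the first step. In particular, $u_1=G(\theta_0)u_0$, and $G(\pi/3)$ is $R$ or $R^{-1}$ respectively.

*The angles.* The line search makes $u_{k+2}$ orthogonal to $p_{k+1}$. So is $y_k$, since (2.2) gives $p_{k+1}^Ty_k=-\alpha_ku_{k+1}^Tp_k=0$. As we are in the plane, $u_{k+2}$ and $y_k$ are parallel. Their inner products with $u_{k+1}$, namely $\cos\theta_{k+1}$ and $1-\cos\theta_k$, are both positive, so

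$$u_{k+2}=\frac{y_k}{\|y_k\|}. \tag{3.2}$$

If $u_{k+1}=G(\theta_k)u_k$, then

$$y_k=\big(I-G(-\theta_k)\big)u_{k+1}=2\sin\frac{\theta_k}{2}\;G\Big(\frac{\pi-\theta_k}{2}\Big)u_{k+1},$$

so by (3.2) the next turn has the same sense and has angle $(\pi-\theta_k)/2$. By induction, for all $k$,

$$u_{k+1}=G(\theta_k)u_k\qquad\text{and}\qquad \theta_{k+1}=\frac{\pi-\theta_k}{2}. \tag{3.3}$$

Hence $\theta_k-\frac\pi3=(-\frac12)^k(\theta_0-\frac\pi3)\to0$, and (3.1) gives the limits of $\gamma_k$ and $\sigma_k$. Summing the geometric series, we find

$$G\big(-\tfrac{k\pi}3\big)u_k=G\Big(\sum_{j<k}\big(\theta_j-\tfrac\pi3\big)\Big)u_0\ \to\ G\big(\tfrac23(\theta_0-\tfrac\pi3)\big)u_0=:u. \tag{3.4}$$

Moreover $q_k=Ju_{k+1}$, since both vectors are orthogonal to $u_{k+1}$ and both have inner product $-\sin\theta_k$ with $u_k$.

*The lengths.* By (3.1) and (3.3),

$$\beta_k\sin2\theta_k=2\beta_{k+1}\sin\theta_k=2\beta_{k+1}\sin2\theta_{k+1}.$$

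Therefore

$$2^k\beta_k=\frac{\beta_0\sin2\theta_0}{\sin2\theta_k}\ \to\ \frac{2}{\sqrt3}\,\beta_0\sin2\theta_0=:\tau>0. \tag{3.5}$$

*The matrices.* Using (2.3), (3.2) and (2.2) in turn, we obtain

$$\begin{aligned}
u_{k+2}^TH_{k+2}u_{k+2}=u_{k+2}^TH_{k+1}u_{k+2}&=\frac{(u_{k+1}-u_k)^T(\beta_{k+1}u_{k+1}-\beta_ku_k)}{\|u_{k+1}-u_k\|^2}\\
&=\frac{(\beta_k+\beta_{k+1})(1-\cos\theta_k)}{2(1-\cos\theta_k)}=\frac{\beta_k+\beta_{k+1}}2.
\end{aligned}$$

Together with (2.1), this determines $H_k$ for every $k\ge2$:

$$[u_k\ \ u_{k+1}]^T\,H_k\,[u_k\ \ u_{k+1}]=\frac12\begin{bmatrix}\beta_{k-2}+\beta_{k-1}&0\\0&\beta_{k-1}+\beta_k\end{bmatrix}. \tag{3.6}$$

Since $\gamma_k\to\frac12$, the right side divided by $\beta_k$ tends to $\operatorname{diag}(3,\frac32)$. It remains to pass to an orthonormal basis. By (3.3), the orthogonal matrix $Q_k=[u_k\ \ Ju_k]$ satisfies

$$Q_k=[u_k\ \ u_{k+1}]\begin{bmatrix}1&-\cot\theta_k\\0&\csc\theta_k\end{bmatrix},$$

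so

$$Q_k^TW_kQ_k\ \to\ \begin{bmatrix}1&0\\-\frac1{\sqrt3}&\frac2{\sqrt3}\end{bmatrix}\begin{bmatrix}3&0\\0&\frac32\end{bmatrix}\begin{bmatrix}1&-\frac1{\sqrt3}\\0&\frac2{\sqrt3}\end{bmatrix}=M. \tag{3.7}$$

This gives the limiting eigenvalues of $W_k$ and, with (3.5), the spectrum of $H_k=\beta_kW_k$. The first column on the left of (3.7) is $-Q_k^Tr_k$, so $\|r_k\|\to\sqrt{9+3}=2\sqrt3$, and then $\alpha_k\to\frac14$ by (3.1). Finally, rotations commute with $J$, so (3.4) gives $G(-\frac{k\pi}3)Q_k\to[u\ \ Ju]$. Combining this with (3.7) yields

$$G\big(-\tfrac{k\pi}3\big)\,W_k\,G\big(\tfrac{k\pi}3\big)\ \to\ [u\ \ Ju]\,M\,[u\ \ Ju]^T.$$

Thus case (i) holds if $J=S$, and case (ii) holds if $J=S^{-1}$. The cases exclude each other because $S^{-1}=-S$. □

The exact spiral of [LO08, Corollary 4.13] corresponds to the fixed point of the recurrence (3.3).

**EXAMPLE 3.2.** Take $x_0=[1,\ 0]^T$ and $H_0=M$. Then $p_0=[-3,\ \sqrt3]^T$ and $x_1=\frac14[1,\ \sqrt3]^T$, so $\theta_0=\pi/3$. A run that survives its first step never terminates: for $k\ge1$, the direction $p_k$ is orthogonal to $y_{k-1}$ while $u_k$ is not, so the search line misses the origin. Hence (3.3) applies, and $\theta_k=\pi/3$ for all $k$. Every step halves the norm exactly and turns the iterate through exactly $\pi/3$. The turns are counterclockwise; the clockwise spiral described in [LO08] results from reversing the sign of the off-diagonal entries of $H_0$. □

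## 4. Conclusions.

On the planar Euclidean norm, a nonterminating run of BFGS with exact line search can be written in closed form, and the theorem follows by letting $k\to\infty$ in the formulas. This also identifies the vector $u$ and the constant $\tau$, in (3.4) and (3.5), where [LO08] establishes their existence.

Equation (3.2) explains why the matrices need no convergence argument of their own. The original proof follows the scalar $u_{k+1}^TW_ku_{k+1}$ through a linear recurrence whose multiplier is shown to tend to zero. That multiplier is $\|V_k^Tu_{k+2}\|^2/\gamma_k$, and it vanishes identically, since $u_{k+2}$ is parallel to $y_k$. The same equation marks the limit of the method: it depends on there being only one line through the origin orthogonal to the search direction, so our argument does not address the rates observed numerically in [LO08] for more than two variables.
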